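# ON THE NUMBER OF REDUNDANT CUTS IN THE OUTER APPROXIMATION METHOD FOR CONCAVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Outer approximation methods minimize a quasi-concave function over a compact convex set $D$ by minimizing it over shrinking polytopes $S_1\supset S_2\supset\dots\supset D$. Each step adds one linear inequality, so the cost of a step depends on how many of the earlier inequalities must still be kept. This paper studies that number for the algorithm of Thieu, Tam and Ban [9].

Hoffman's algorithm [4] cuts by supporting hyperplanes of $D$. If the boundary of $D$ is smooth, such a cut defines a facet for ever. The algorithm of [9] instead linearizes the most violated constraint at the current vertex, as in Kelley's method [7]. Its cuts need not touch $D$, and later cuts can make them redundant. Accordingly, [9] includes a test, Procedure T, for deleting redundant constraints. We ask how many cuts this test actually deletes.

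The recognition of redundant constraints was studied further by Horst, de Vries and Thoai [6]. Topkis [10], Horst, Thoai and Tuy [5], and Zhou, Gupta and Udell [11] give rules for dropping constraints that need not be redundant; such rules change the relaxations. Efremov and Kamenev [2] estimate the growth of polytopes that approximate a whole smooth body. As far as we know, the number of cuts that become redundant has not been estimated.

We assume that each constraint is affine or has a continuous positive definite Hessian. We also assume that at each optimal solution the active constraints, including those of $S_1$, have linearly independent gradients. Call a solution in $R^n$ a *corner* if $n$ constraints are active there. The results are as follows.

1) If no solution is a corner, only $O(k/\log k)$ cuts are deleted in $k$ steps. This order is attained for infinitely many $k$ on a Euclidean ball, with a strongly concave objective having a unique minimizer.

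2) If moreover the objective is Lipschitz and grows quadratically away from a finite solution set, only $O(\log k)$ cuts are deleted. This order is attained on a disc with a linear objective.

3) Suppose the solution is a unique corner, the objective is continuously differentiable near it, and the multipliers are positive. If the corner is acute with respect to the Hessians of the active nonlinear constraints, all but a bounded number of the cuts are deleted. The algorithm then runs for ever on polytopes with a bounded number of facets. If the corner is obtuse in the sense of Theorem 3 b), a positive proportion of the cuts is never deleted.

Section 2 recalls the algorithm. The upper bounds are proved in Section 3 and their sharpness in Section 4. Section 5 treats corners, and Section 6 contains two examples.

## 2. THE ALGORITHM AND ITS CUTS

Consider the problem

$$\text{Minimize } f(x),\ \text{ s.t. } g_i(x)\le 0\quad (i\in I). \tag{P}$$

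Here $I$ is finite, $f$ is continuous and quasi-concave on $R^n$, and the feasible set $D$ is nonempty and compact. Each $g_i$ is either affine or *curved*, that is, of class $C^2$ with everywhere positive definite Hessian. Let $\mu$ be the optimal value and $X^*$ the set of optimal solutions.

THE ALGORITHM.

*Initialization.* Take a polytope $S_1\supset D$. We put its inequalities on the list of constraints, unless they are already there. This has no effect on the steps below.

*Step $k=1,2,\dots$* Choose a vertex $x^k$ of $S_k$ that minimizes $f$ on $S_k$, and let $t_k=\max_i g_i(x^k)$. If $t_k\le0$, stop. Otherwise choose $i_k$ with $g_{i_k}(x^k)=t_k$ and put

$$h_k(x)=t_k+\langle\nabla g_{i_k}(x^k),x-x^k\rangle,\qquad S_{k+1}=S_k\cap\{h_k\le0\}.$$

A *run* is any sequence obtained in this way, ties being broken arbitrarily. We say that the cut $h_k$ *comes from* $g_{i_k}$, and that an inequality of $S_1$ comes from itself.

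The values $f(x^k)$ are nondecreasing and at most $\mu$. By the convergence theorem of [9], the last point of a finite run and every limit point of an infinite run belong to $X^*$. Thus $t_k\to0$ and $\operatorname{dist}(x^k,X^*)\to0$ in an infinite run.

An inequality of $S_k$ is *redundant* if its removal leaves $S_k$ unchanged, and *essential* otherwise. It is redundant if its hyperplane misses $S_k$. It is essential if some point of its hyperplane satisfies all the other inequalities strictly. Put

$$r_k=\#\{j\le k: h_j\text{ is redundant for }S_{k+1}\},\qquad N_k=k-r_k.$$

A point of $D$ is *regular* if the gradients of the constraints active there are linearly independent. A regular point with $n$ active constraints is a *corner*. If a regular point exists, then all the $g_i$ are negative at some nearby point, so $D$ has an interior. In that case Procedure T deletes exactly the redundant inequalities [9, Proposition 4 and Remark 7]. Hence $r_k$ counts the deleted cuts and $N_k$ the retained ones.

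Let $B_i(x,y)=g_i(x)-g_i(y)-\langle\nabla g_i(y),x-y\rangle$. There are $\sigma,\Lambda>0$ such that, for every curved $g_i$,

$$\sigma|x-y|^2\le B_i(x,y)\le\Lambda|x-y|^2\qquad(x,y\in S_1). \tag{1}$$

For $i=i_j$ we have

$$h_j(x)=g_i(x)-B_i(x,x^j). \tag{2}$$

Since $h_j(x^k)\le0$ for $j<k$, it follows that

$$g_{i_j}(x^k)\le\Lambda|x^k-x^j|^2\qquad(j<k). \tag{3}$$

The left side is $t_k$ when $i_j=i_k$. If $h_j$ comes from a curved $g_i$ and is binding at $x^k$, then

$$\sigma|x^k-x^j|^2\le B_i(x^k,x^j)=g_i(x^k)\le t_k. \tag{4}$$

An affine constraint contributes at most one inequality to $S_k$, so all but finitely many cuts come from curved constraints. By (1) and (2), these cuts are negative on $D$. A run can therefore stop only at a solution with at least $n$ active affine constraints. No such solution exists in the situations considered below, so all our runs are infinite.

The letters $c,C$ denote positive constants that do not depend on the step numbers. They may depend on the problem and the run, as may the meaning of "large".

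## 3. UPPER BOUNDS WHEN NO SOLUTION IS A CORNER

In this section *every optimal solution is regular and none is a corner.*

By (3), the point $x^j$ is at distance at least $c\sqrt{t_j}$ from the earlier points where the same constraint was linearized. We show that its cut becomes redundant only after an iterate has come within the much smaller distance $Ct_j$. We then show that this requires iterates at all intermediate scales.

PROPOSITION 1. *If $j$ is large and $h_j$ is redundant for $S_{k+1}$, there is an index $l$ with*

$$j<l\le k,\qquad i_l=i_j,\qquad |x^l-x^j|\le Ct_j,\qquad t_l\le Ct_j^2.$$

*Proof.* Since $X^*$ is compact, we may suppose that $x^j$ lies in a small neighbourhood of a fixed $x^*\in X^*$. Then $g_i$, $i=i_j$, is active at $x^*$. By regularity there is a vector $d$ with $|d|\le C$ such that $\langle\nabla g_i(x^j),d\rangle=-1$ and $\langle\nabla g_m(x^j),d\rangle=-2$ for every other $g_m$ active at $x^*$.

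Put $z=x^j+t_jd$. Then $h_j(z)=0$. The other active constraints satisfy $g_m(z)\le -t_j+Ct_j^2<0$, and the inactive ones are also negative at $z$. Thus $z\in S_1$, and $z$ strictly satisfies every inequality that does not come from $g_i$.

As $h_j$ is redundant, there is $l\le k$, $l\ne j$, with $i_l=i$ and $h_l(z)\ge0$. By (2), $B_i(z,x^l)\le B_i(z,x^j)$. Hence $|x^l-x^j|\le Ct_j$ by (1). If $l<j$, then (3) gives $t_j\le Ct_j^2$, which is false for large $j$. So $l>j$, and (3) gives $t_l\le Ct_j^2$. ∎

PROPOSITION 2. *There are $A\ge1$ and $k_0$ such that for every $l\ge k_0$ some index $l'<l$ satisfies*

$$\sqrt{t_{l'}}\le A|x^{l'}-x^l|,\qquad |x^{l'}-x^l|\le A\sqrt{t_l}. \tag{5}$$

*Proof.* For large $l$, fewer than $n$ constraints are nonnegative at $x^l$; otherwise a limit point would have at least $n$ active constraints. Only these constraints can supply inequalities binding at $x^l$.

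At least $n$ inequalities are binding at the vertex $x^l$. So two of them, $h_j$ and $h_{l'}$ with $j<l'<l$, come from the same curved $g_i$. By (4),

$$B_i(x^l,x^j)=B_i(x^l,x^{l'})\le t_l.$$

Hence $|x^{l'}-x^l|\le C\sqrt{t_l}$ and $|x^j-x^l|\le C|x^{l'}-x^l|$. Finally, (3) gives $t_{l'}\le\Lambda|x^{l'}-x^j|^2\le C|x^{l'}-x^l|^2$. ∎

In particular $t_l\ge A^{-4}t_{l'}$, so by induction

$$t_k\ge cA^{-4k}. \tag{6}$$

PROPOSITION 3. *There is $\Gamma>1$ with the following property. If $j$ is large, $h_j$ is redundant for $S_{k+1}$, and $\Gamma t_j\le s\le\sqrt{t_j}$, then one of the points $x^1,\dots,x^k$ lies in the shell $s<|x-x^j|\le\Gamma s$.*

*Proof.* Call an index $l\le k$ *inner* if $|x^l-x^j|\le s$ and $\sqrt{t_l}\le2As$. For $\Gamma$ large enough, Proposition 1 supplies an inner index. Let $l$ be the smallest one.

Since $t_l\le4A^2t_j$ and $j$ is large, we have $l\ge k_0$. Take $l'$ from Proposition 2. Then $|x^{l'}-x^j|\le(1+2A^2)s$. If $|x^{l'}-x^j|\le s$, then (5) gives $\sqrt{t_{l'}}\le2As$, so $l'$ is inner, contrary to the choice of $l$. Thus $x^{l'}$ lies in the shell, provided $\Gamma\ge1+2A^2$. ∎

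One iterate may lie in the shells of many cuts. The next proposition shows that the total number of occupied shells is nevertheless $O(k)$. Counts of this kind are familiar in computational geometry [1], [8]. Our proof uses the farthest-point ordering of Gonzalez [3].

PROPOSITION 4. *Let $X\subset R^n$ have $k$ points and let $\Gamma>1$. Let $\mathcal P$ be a set of pairs $(x,s)$, with $x\in X$ and $s$ an integer power of $2$, such that*

a) *for each $(x,s)\in\mathcal P$ there is $y\in X$ with $s<|y-x|\le\Gamma s$;*

b) *distinct pairs $(x,s),(x',s)\in\mathcal P$ satisfy $|x-x'|\ge s/\Gamma$.*

*Then $|\mathcal P|\le Ck$, where $C$ depends only on $n$ and $\Gamma$.*

*Proof.* Order $X$ as $y^1,\dots,y^k$ so that each point is as far as possible from the set of its predecessors. Let $\delta_a$ be this distance for $y^a$, with $\delta_1=\infty$. The $\delta_a$ are nonincreasing, and every point of $X$ is within $s/2$ of the set $\{y^a:\delta_a>s/2\}$.

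Given $(x,s)\in\mathcal P$, take $y$ as in a), and choose points of this set within $s/2$ of $x$ and of $y$. They are distinct and at most $(\Gamma+1)s$ apart. The later of the two, say $y^a$, therefore satisfies

$$s/2<\delta_a\le(\Gamma+1)s,\qquad |y^a-x|\le(\Gamma+1)s.$$

Assign $(x,s)$ to $y^a$. For fixed $a$, only boundedly many values of $s$ are possible. For each of them, b) and a comparison of volumes allow only boundedly many points $x$. ∎

THEOREM 1. *Suppose that every optimal solution of* (P) *is regular and none is a corner.*

a) *In every run, $r_k=O(k/\log k)$. In particular $N_k/k\to1$.*

b) *Suppose also that $X^*$ is finite, $f$ is Lipschitz on $S_1$, and*

$$f(x)\ge\mu+c\operatorname{dist}(x,X^*)^2\qquad(x\in D). \tag{7}$$

*Then $r_k\le\nu\log_2k+O(1)$, where $\nu$ is the number of pairs $(x^*,i)$ with $x^*\in X^*$ and $g_i$ curved and active at $x^*$.*

*Proof.* a) Let $J$ be the set of large $j\le k$ for which $h_j$ is redundant for $S_{k+1}$. Fix a curved $g_i$. Consider all pairs $(x^j,s)$ with $j\in J$, $i_j=i$, and $s$ a power of $2$ in $[\Gamma t_j,\sqrt{t_j}]$.

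We may take $\Gamma\ge\sqrt\Lambda$. By Proposition 3 and (3), these pairs satisfy the conditions of Proposition 4 with $X=\{x^1,\dots,x^k\}$. Each $j$ contributes at least $c\log(1/t_j)$ pairs. Summing over $i$, we obtain

$$\sum_{j\in J}\log(1/t_j)\le Ck. \tag{8}$$

By (3) and a comparison of volumes, at most $C\tau^{-n/2}$ indices have $t_j\ge\tau$, for $0<\tau\le1$. Take $\tau=k^{-1/n}$. By (8), at most $Ck/\log k$ members of $J$ have $t_j<\tau$. Hence $r_k\le C\sqrt k+Ck/\log k$.

b) Moving from $x^l$ towards a fixed point where all constraints are negative, we reach a point $y\in D$ with $|y-x^l|\le Ct_l$. Since $f(x^l)\le\mu$, we have $f(y)\le\mu+Ct_l$. Thus (7) gives $\operatorname{dist}(x^l,X^*)\le C\sqrt{t_l}$. Applying this to the index $l$ of Proposition 1, we find

$$\operatorname{dist}(x^j,X^*)\le Ct_j\qquad(j\in J).$$

Divide $J$ into at most $\nu$ classes according to $i_j$ and the solution nearest to $x^j$. For $j<j'$ in one class, (3) gives $t_{j'}\le C(t_j+t_{j'})^2$. As $t_{j'}$ is small, this implies $t_{j'}\le C_1t_j^2$ for a constant $C_1$.

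We may assume that $C_1t_j\le1/2$ on $J$. The $a$-th member $j$ of a class then has $C_1t_j\le2^{-2^{a-1}}$. Comparison with (6) yields $2^a\le Ck$. Each class therefore has at most $\log_2k+O(1)$ members. ∎

## 4. SHARPNESS OF THE BOUNDS

THEOREM 2. *Let $D$ be the unit ball, given by $g(x)=|x|^2-1\le0$, and let $S_1$ contain $D$ in its interior.*

a) *If $n\ge2$, there are a strongly concave $f$ with a unique minimizer on $D$, and a run, such that $r_k\ge ck/\log k$ for infinitely many $k$.*

b) *If $n=2$, there are a nonzero linear $f$ and a run such that $r_k\ge\frac12\log_2k-O(1)$.*

A nonzero linear function on the ball satisfies (7) with $\nu=1$. So neither order in Theorem 1 can be lowered, and (7) cannot be replaced by uniqueness of the solution.

Put $R=\max\{|x|:x\in S_1\}$. Relations (2) and (3) now read

$$h_j(x)=g(x)-|x-x^j|^2,\qquad t_k\le|x^k-x^j|^2\quad(j<k). \tag{9}$$

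The distance from $x^j$ to the hyperplane $h_j=0$ is $t_j/(2|x^j|)\ge t_j/(2R)$.

*Proof of* a). Fix $\bar x\in\partial D$. For a closed set $E\ni\bar x$ let

$$f_E(x)=-g(x)+\tfrac12\operatorname{dist}(x,E)^2.$$

The function $f_E(x)+\frac12|x|^2$ is a minimum of affine functions, so $f_E$ is strongly concave. Its minimum on $D$ is $0$, attained exactly on $E\cap\partial D$. If $x^k$ minimizes $f_E$ on $S_k$, then

$$\operatorname{dist}(x^k,E)^2\le2t_k,\qquad f_E\ge-t_k\ \text{ on }S_k. \tag{10}$$

We let the set vary during the run. Step $k$ uses a closed set $E_k\ni\bar x$, and $\pi^k$ denotes a point of $E_k$ nearest to $x^k$. We arrange that the sets decrease and that each $\pi^k$ belongs to all of them. For $E=\bigcap E_k$ we then have $f_E\ge f_{E_k}$, with equality at $x^k$. The sequence is therefore a run for the single objective $f_E$.

*The sets.* For $0<\delta\le1/4$ let $K_\delta$ be the closed ball with centre $(1+\delta)\bar x$ and radius $2\delta$. These balls increase with $\delta$, and $K_\delta$ lies between the balls of radii $\delta$ and $3\delta$ about $\bar x$.

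If $|x|>1$ and $\operatorname{dist}(x,K_\delta)\le1/2$, the point $\pi$ of $K_\delta$ nearest to $x$ is not on $\partial D$. Otherwise $x=\pi+\lambda v$, where $0<\lambda\le1/2$ and $v$ is the outer unit normal of $K_\delta$ at $\pi$. From $|\pi|=1$ we get $\langle\pi,v\rangle=-\frac12+\frac34\delta\le-\frac5{16}$. This gives $|x|<1$, a contradiction.

Begin with $E_k=R^n$ and continue until $t_k\le1/8$. By (10), $g\le1/8$ on all later polytopes, so every later iterate is within $1/2$ of the set in use. From now on the sets have the form $F\cup K_\delta$, with $F$ finite and disjoint from $\partial D$. Initially $F$ consists of the iterates obtained so far and $\delta=1/4$. By the preceding paragraph, no $\pi^j$ lies on $\partial D$.

We now repeat the following two phases indefinitely. Their constants $c,C$ depend only on $n$ and $R$.

*First phase.* Let $E'=F\cup K_\delta$ be the current set, and imagine keeping it for ever. This gives a run for $f_{E'}$, whose limit points lie in $K_\delta\cap\partial D$. Take $\tau>0$ very small, in particular smaller than the $t_j$ of all steps already fixed. Let $k+1$ be the first index with $t_{k+1}<\tau$, and put $M=(\delta/\sqrt\tau)^{n-1}$.

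With a number of exceptions independent of $\tau$, the iterates lie within $4\delta$ of $\bar x$ and have $t_j\le\delta^2$. Those among them with $s\le t_j<2s$ are at least $\sqrt s$ apart by (9), and are within $s$ of $\partial D$. Their number is at most $C(\delta/\sqrt s)^{n-1}$. Summing over $s=\tau,2\tau,4\tau,\dots$, we get $k\le CM$ for small $\tau$.

Next let $y\in\partial D$ with $|y-\bar x|\le\delta/2$, and put $z=(1+\tau)y$. For small $\tau$ we have $z\in K_\delta\cap S_1$ and $f_{E'}(z)=-g(z)<-\tau$. By (10), $z\notin S_{k+1}$. Hence $|z-x^j|^2<g(z)\le3\tau$ for some $j\le k$. This $x^j$ lies in $K_\delta$ and within $2\sqrt\tau$ of $y$. Comparing areas on the sphere, we see that at least $cM$ of the points $x^1,\dots,x^k$ lie in $K_\delta$. For these points $\pi^j=x^j$.

Fix $\tau$ so small that all this holds, that $cM\ge\tau^{-1/4}$, and that $\tau'=\tau^2/(8R^2)$ satisfies $\sqrt{\tau'}\le\delta/2$. Keep the first $k$ steps.

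*Second phase.* From step $k+1$ use the set

$$E''=\{\pi^1,\dots,\pi^k\}\cup K_{\sqrt{\tau'}}\subset E',$$

up to the first step $l>k$ with $t_l<\tau'$.

Consider the iterates of this phase with $s\le t_j<2s$, where $s\ge\tau'$. By (10), each lies within $5\sqrt s$ of one of the points $\pi^1,\dots,\pi^k,\bar x$. By (9), there are at most $Ck$ of them. Therefore

$$l\le Ck\log(1/\tau)\le Ck\log k.$$

Let $j\le k$ and $x^j\in K_\delta$. Then $x^j\in E''$. On the hyperplane $h_j=0$ we have $g(x)=|x-x^j|^2$, and so

$$f_{E''}(x)\le-\tfrac12|x-x^j|^2\le-\tau'.$$

But $f_{E''}>-\tau'$ on $S_l$ by (10). The hyperplane thus misses $S_l$, and $h_j$ is redundant. It follows that $r_l\ge cM\ge ck\ge cl/\log l$.

Each repetition gives a new such index $l$ and at least halves $\delta$. The limit set $E$ therefore meets $\partial D$ only at $\bar x$, which is the unique minimizer of $f_E$ on $D$. ∎

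*Proof of* b). We construct nested open arcs $U_k$ of unit vectors such that $U_k$ contains no outer normal of an inequality of $S_k$. All the functions $\langle u,\cdot\rangle$, $u\in U_k$, are then maximized at the same vertex of $S_k$, which we take as $x^k$.

The arc $U_1$ is any such arc, and $U_{k+1}$ will be a component of $U_k\setminus\{x^k/|x^k|\}$. If $u$ belongs to the closures of all the arcs, the sequence is a run for $f=-\langle u,\cdot\rangle$.

Write $|U_k|$ for the length of the arc; it is less than $\pi$. For $u\in U_k$ and $j\le k$ we have $\langle u,x^j\rangle\ge1$. This implies

$$t_j\ge\tan^2(|U_k|/2)\ge|U_k|^2/4,\qquad |x^j-u|^2\le t_j.$$

By the second inequality and (9), only boundedly many $t_j$ lie in any interval $[s,2s)$. The first inequality then gives

$$k\le C\log(4/|U_k|). \tag{11}$$

We proceed in stages, each of which makes a new cut redundant. Suppose a stage starts with an arc $U$. By (11) the arc cannot stay unchanged for ever. Let $h_j$ be the first new cut whose normal $v=x^j/|x^j|$ falls in $U$, and keep a longest component of $U\setminus\{v\}$.

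On the line $h_j=0$ introduce the length coordinate $\xi$ that vanishes at the point nearest the origin and increases towards the chosen side. By (9), $g=\xi^2+d^2$ on this line, where

$$d=t_j/(2|x^j|)\ge|U|^2/(8R).$$

As long as $h_j$ remains essential, keep the component with endpoint $v$. The iterate is then the endpoint of the edge $h_j=0$ having the larger coordinate, say $w$. The edge lies in $-R\le\xi\le w$, and on the line the new cut reads

$$2w\xi-w^2+d^2\le0.$$

This cut removes the whole edge if $w\le0$, and also if $0<w<d^2/(3R)$. Hence a cut that leaves $h_j$ essential has $w\ge d^2/(3R)$, and its normal makes an angle of at least $d^2/(3R^2)$ with $v$.

The arcs therefore keep length at least $c|U|^4$. By (11), $h_j$ must eventually become redundant. At that step keep a longest component and end the stage.

Each stage thus replaces $U$ by an arc of length at least $c|U|^4$. After $a$ stages we have $\log(4/|U_k|)\le C4^a$, hence $k\le C4^a$ by (11). At least $a$ cuts are redundant by then, and they remain so. This proves b). ∎

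## 5. THE CASE OF A CORNER

We now make the following assumption.

**(C)** Problem (P) has a unique solution $x^*$, which is a corner. The active constraints are $g_1,\dots,g_n$. The first $q\ge1$ of them are curved and the others are affine. The function $f$ is $C^1$ near $x^*$, and $-\nabla f(x^*)=\sum_{i\le n}\lambda_i\nabla g_i(x^*)$ with all $\lambda_i>0$.

The edges of the tangent cone of $D$ at $x^*$ are spanned by the vectors $u^1,\dots,u^n$ defined by $\langle\nabla g_i(x^*),u^l\rangle=-\delta_{il}$. Put

$$H^i_{lm}=\langle\nabla^2g_i(x^*)u^l,u^m\rangle\qquad(i\le q;\ l,m\le n).$$

Call the corner *acute* if all these numbers are positive. Call an index $i\le q$ *obtuse* if $H^i_{il}<0$ for some $l$.

The algorithm is invariant under affine changes of variables. We may therefore take $x^*=0$ and $\nabla g_i(0)=e^i$, the $i$-th unit vector. Then $H^i=\nabla^2g_i(0)$. For large $j$ and $i=i_j$ we can write

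$$h_j(x)=\langle a^j,x\rangle-\beta_j,\qquad a^j=e^i+H^ix^j+o(|x^j|),\qquad\beta_j=B_i(0,x^j). \tag{12}$$

PROPOSITION 5. *Under* (C), *for large $k$ each of $g_1,\dots,g_n$ supplies an inequality of $S_k$ binding at $x^k$. Moreover,*

$$0\le g_m(x^k)\le t_k,\qquad x^k_m=g_m(x^k)+O(t_k^2)\qquad(m\le n), \tag{13}$$

*with $g_m(x^k)=0$ for $m>q$. For large $j<k$,*

$$t_k\le Ct_j,\qquad\text{and}\qquad t_k\le Ct_j^2\ \text{ if }i_j=i_k. \tag{14}$$

*Proof.* Since $x^k\to0$, every inequality binding at $x^k$ comes from some $g_m$ with $m\le n$. Its gradient is $e^m$ if $g_m$ is affine, and $e^m+o(1)$ by (4) otherwise.

The vector $-\nabla f(x^k)$ is a nonnegative combination of these gradients, and it tends to $(\lambda_1,\dots,\lambda_n)$. Summing coordinates shows that the sum of the coefficients is bounded. As $\lambda_m>0$, each $m$ must occur.

The assertions on $g_m(x^k)$ now follow from (4). Since $g_m(x)=x_m+O(|x|^2)$, we obtain $ct_k\le|x^k|\le Ct_k$ and (13).

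The quantity $\mu-f(x^k)=\sum\lambda_mx^k_m+o(t_k)$ is nonincreasing and lies between $ct_k$ and $Ct_k$. This gives the first part of (14). The second part follows from the first and (3). ∎

In particular $ct_j^2\le\beta_j\le Ct_j^2$. The fate of a cut depends on the signs of the small coordinates of $a^j$.

PROPOSITION 6. *Assume* (C) *and fix $\eta>0$.*

a) *If $j$ is large and $a^j_l\le-\eta t_j$ for some $l\ne i_j$, then $h_j$ never becomes redundant.*

b) *Among the cuts with $a^j_l\ge\eta t_j$ for all $l\ne i_j$, the number essential for $S_k$ is bounded independently of $k$.*

*Proof.* a) Write $i=i_j$ and $t=t_j$. Define $z$ by $z_l=-Kt$, by $z_m=-t^{3/2}$ for $m\ne i,l$, and by $h_j(z)=0$. Then

$$a^j_iz_i=\beta_j+Kta^j_l+O(t^{5/2}).$$

Fix the constant $K$ large enough. For large $j$ we then have $-Ct^2\le z_i\le-t^2$ and $|z|=O(t)$. All constraints other than $g_i$ are negative at $z$, so it remains to examine the other cuts $h_{j'}$ coming from $g_i$.

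If $j'<j$, then $|x^{j'}-x^j|\ge c\sqrt t$ by (3), whereas $|z-x^j|=O(t)$. Hence $B_i(z,x^{j'})>B_i(z,x^j)$, and $h_{j'}(z)<0$ by (2).

If $j'>j$, then $a^{j'}=e^i+O(t^2)$ by (14). Hence $h_{j'}(z)\le z_i+O(t^3)<0$.

Thus $z$ satisfies every other inequality strictly.

b) Let $k$ be large. For each $m\le n$ choose an inequality $\langle b^m,x\rangle\le\gamma_m$ of $S_k$ that comes from $g_m$ and is binding at $x^k$. By (4),

$$b^m=e^m+O(\sqrt{t_k}),\qquad0\le\gamma_m\le Ct_k.$$

Take a large $j<k$ with the stated property and write $a^j=\sum\omega_mb^m$. Then $\omega_m=a^j_m+O(\sqrt{t_k})$.

Suppose that $t_j\ge K\sqrt{t_k}$, where $K$ is a sufficiently large constant. Then all the $\omega_m$ are nonnegative, and on $S_k$ we have $\langle a^j,x\rangle\le Ct_k<\beta_j$. So $h_j$ is redundant.

Now suppose that three large indices $j_1<j_2<j_3<k$ come from one constraint and $t_{j_1}<K\sqrt{t_k}$. Then (14) gives $t_k\le Ct_{j_3}\le Ct_{j_1}^4\le Ct_k^2$, which is false for large $k$. Apart from a fixed number of early cuts, at most $2q$ of the cuts in question are therefore essential. ∎

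THEOREM 3. *Assume* (C).

a) *If the corner is acute, then $N_k$ is bounded in every run.*

b) *If every index $i\le q$ is obtuse, then $N_k\ge k/q-O(1)$ in every run.*

c) *Let $f$ be linear, let $H^i_{il}\ne0$ for all $i\le q$ and $l\le n$, and let $p$ be the number of obtuse indices. Then $S_1$ can be replaced by a smaller enclosing polytope, preserving* (C), *for which $N_k=pk/q+O(1)$.*

*Proof.* a) Let $i=i_j$. By (12) and (13), $a^j_l\ge H^i_{il}t_j+o(t_j)$ for all $l\ne i$. Proposition 6 b) therefore applies to all large $j$.

b) Call $j$ *aligned* if $g_m(x^j)\le\delta t_j$ for all $m\le q$, $m\ne i_j$. Fix $\delta>0$ small enough. By (12) and (13), every large aligned index then satisfies the hypothesis of Proposition 6 a) with a fixed $\eta$. It suffices to find an aligned index among any $q$ consecutive large indices. Let $\delta'>0$ be a constant sufficiently small compared with $\delta$.

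Suppose first that $t_{j+1}\le\delta't_j$ for one of these indices. Let $m\le q$, $m\ne i_j$. Some cut $h_{j'}$ coming from $g_m$ is binding at $x^{j+1}$. Here $j'<j$, and $|x^{j'}|\le C\sqrt{t_{j+1}}$ by (4). Now (3) gives

$$g_m(x^j)\le C(t_j^2+\delta't_j)\le\delta t_j.$$

So $j$ is aligned.

Otherwise, by the first part of (14), the $q$ values $t_j$ are within constant factors of one another. By the second part, the $q$ cuts come from different constraints. At the last of these indices, (3) gives $g_m(x^j)\le Ct_j^2$ for all $m\le q$, $m\ne i_j$. That index is aligned.

c) Take a large number $L$. For $j=1-q,\dots,0$ put

$$i_j=j+q,\qquad x^j=\exp(-2^{j/q}L)\,e^{i_j},$$

and let $h_j$ be the linearization of $g_{i_j}$ at $x^j$. Add to $S_1$ these $q$ inequalities and the affine constraints $g_{q+1},\dots,g_n$. Since $h_j(0)<0$, assumption (C) is preserved.

Write $s_j=|x^j|$. We prove by induction on $k\ge1$ that

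$$i_k=i_{k-q},\qquad\tfrac12\sigma s_{k-q}^2\le s_k\le2\Lambda s_{k-q}^2. \tag{15}$$

Suppose this holds before step $k$. Taking logarithms gives $\log(1/s_j)=2^{j/q}(L+O(1))$ for $j<k$, where the $O(1)$ is independent of $L$ and $k$. Thus the numbers $s_j$, and the ratios of each to its predecessor, are uniformly small when $L$ is large. These estimates also tend to $0$ as $j$ grows.

Let $v$ be the point at which $h_{k-q},\dots,h_{k-1}$ and $g_{q+1},\dots,g_n$ vanish. Suitably ordered, their gradients form a matrix differing from the identity by $O(s_{k-q})$. The right side $\beta_{k-q}$ is much larger than the other right sides. Hence

$$v=\beta_{k-q}(e^i+\theta^k),\qquad i=i_{k-q},$$

where $|\theta^k|$ is uniformly small for large $L$ and tends to $0$ with increasing $k$.

The vector $-\nabla f$ is a strictly positive combination of these $n$ gradients. So $v$ is the unique minimizer of $f$ under these $n$ inequalities. For $j<k-q$ we have $h_j(v)\le C|v|-\beta_j<0$. The remaining inequalities of $S_k$ hold at $v$ because $v$ is near $0$. Therefore $x^k=v$, the most violated constraint is $g_i$, and (15) follows from (1).

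We have shown that the constraints $g_1,\dots,g_q$ are selected cyclically and that $x^j=t_j(e^{i_j}+o(1))$. By (12), $a^j_l=t_j(H^i_{il}+o(1))$ for $l\ne i=i_j$. Proposition 6 a) applies to the $p$ obtuse indices, and Proposition 6 b) to the others. ∎

*Remark 1.* In case a) the polytopes $S_k$ have boundedly many facets, hence boundedly many vertices. With Procedure T, each step therefore needs a bounded number of arithmetic operations and evaluations of $f$, $g_i$ and $\nabla g_i$.

*Remark 2.* Suppose that (C) holds, $f$ is linear, and the $n$ active constraints have the form $|x-c^i|^2-R_i^2\le0$. Suppose also that no two edges of the tangent cone are orthogonal. Then a) and c) give a criterion: $N_k$ is bounded for every initial polytope containing $x^*$ in its interior if and only if all the angles between these edges are acute.

For general Hessians and a prescribed $S_1$, the sign patterns not covered by a) and b) are not settled here.

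## 6. ILLUSTRATIVE EXAMPLES

The first example consists of two problems with the same iterates and the same cuts. Both have the constraint $x_1^2+x_2^2-1\le0$ and the solution $(3/5,4/5)$.

| | Objective | Affine constraint | $S_1$ | Corner |
|---|---|---|---|---|
| I | $x_1-x_2$ | $x_1\ge3/5$ | $[3/5,2]\times[-3/2,3/2]$ | acute |
| II | $-x_1-x_2$ | $x_1\le3/5$ | $[-2,3/5]\times[-3/2,3/2]$ | obtuse |

In both problems $x^k=(3/5,y_k)$, where

$$y_1=\frac32,\qquad y_{k+1}=\frac12\Big(y_k+\frac{16}{25y_k}\Big).$$

The $y_k$ decrease to $4/5$, and the $k$-th cut is

$$x_2\le y_{k+1}-\frac{3}{5y_k}\Big(x_1-\frac35\Big).$$

In Problem I each cut implies its predecessor on the half-plane $x_1\ge3/5$. Thus $N_k=1$ for all $k$.

In Problem II the point $(3/5-5t_k/6,\ y_k)$ lies in $S_1$ and on the line $h_k=0$. It is closer to $x^k$ than to any other iterate, so by (9) it satisfies all the other cuts strictly. Moving it slightly to the right violates $h_k$ alone. Thus $N_k=k$ for all $k$.

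For the second example, minimize $x_2$ over the lens

$$(x_1-a)^2+x_2^2\le1,\qquad(x_1+a)^2+x_2^2\le1\qquad(0<a<1),$$

starting from any polygon that contains the lens in its interior. The solution is $(0,-b)$, where $b=\sqrt{1-a^2}$. The edges of the tangent cone have directions $(b,a)$ and $(-b,a)$, with scalar product $2a^2-1$.

By Theorem 3, the polygons $S_k$ have a bounded number of sides if $a>1/\sqrt2$. If $a<1/\sqrt2$, they have at least $k/2-O(1)$ sides.
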